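# Minimax Regret for Online Planning of Power Flows Against Bushfires

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bushfires force stations and transmission lines out of service, and operators must schedule power flows without knowing how the fire will move. Xu, Sun, Yang, Mo and Dong (2024) model this as an online learning problem with unknown, piecewise constant spread and containment probabilities. Assuming sub-Gaussian estimation errors, they bound the regret by $O(\sqrt{\Lambda T\ln T})$ over $T$ periods with $\Lambda$ stationary intervals, and they leave the optimal order open. We determine this order when the probabilities stay away from 0 and 1. Over all grids, the minimax regret is $\Theta(\Lambda+\sqrt{\Lambda T/\ln T})$ for a homogeneous region and $\Theta(\sqrt{\Lambda T})$ for any fixed number $H\ge2$ of areas. One algorithm attains both rates without knowing $T$ or $\Lambda$, and without any assumption on estimation errors. Its general guarantee covers arbitrary probability sequences, adapts to the changing size of the fire, and has no exponential dependence on node degrees.

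## 1. Introduction

A bushfire that approaches a power system can disconnect a generator, a consumer or a line within one dispatch period. A good schedule therefore depends on the chance that the fire reaches each of them. This chance changes with the weather and the suppression effort, so it must be learned while the fire burns.

Xu et al. (2024) combine a DC optimal power flow (OPF) model with a stochastic fire on a grid divided into $H$ areas. Their algorithm detects change points in the manner of Auer et al. (2019). Their main result, Theorem 2 of the arXiv version, states that

$$
R(T)=O\Big(\sum_{\pm}K^{\pm}\max_h\sqrt{\Lambda_h^{\pm}\,\bar\nu_h^{\pm}\,T\ln T}\Big). \tag{1}
$$

The signs refer to spread and containment. Here $\Lambda_h^\pm$ counts change points (we count time 1 as one), $\bar\nu_h^\pm$ is the largest variance parameter of a one-period maximum likelihood estimate (MLE), and $K^\pm$ depend on the network. The MLE errors are assumed to be centered and sub-Gaussian. The authors argue heuristically that order $\sqrt T$ is unavoidable. This raises three questions:

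- (i) Can the logarithm and the worst-period variance in (1) be removed?
- (ii) Can the assumption on the MLEs be dropped?
- (iii) What is the optimal order of the regret?

The first question concerns tracking a changing mean. For squared error, Gafni et al. (2026) prove an upper bound of order $\Lambda\ln T$ and a lower bound of order $\Lambda\ln(T/\Lambda)$. Passing through squared error therefore cannot remove the logarithm. The guarantees for adaptive windows (Komiyama et al. 2021, Huang and Wang 2023) and for plug-in decisions based on online regression (Baby et al. 2023) also contain logarithmic factors.

The closest technique is that of Pasteris et al. (2024), who remove the logarithm from switching regret in online convex optimization. We borrow their level-by-level combination of dyadic time scales and their way of charging coarse scales to fine ones. Their algorithm must observe its losses, whereas estimation errors are not observed. Applied to realized operating costs, it has an overhead of order $\sqrt{\Lambda T}$ however large the fire is. We instead give each scale a fixed budget for correcting the scale below it. This is a cumulative counterpart of the comparison rule of Lepski (1990).

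The other two questions depend on the fire itself. Grouping cells by their number of burning neighbors gives exactly binomial observations. Moreover, a small fire in a homogeneous region soon goes out. A fire that lasts $T$ periods must typically occupy at least a constant times $\ln T$ cells, and it supplies that many observations per period. This moves the logarithm into the denominator.

Our contributions are as follows.

- (i) *A sharper and more general regret bound.* Theorem 3 removes the logarithm from (1) and replaces the largest variance by a functional of all the variances. It needs neither the MLE assumption nor piecewise constancy, both of which Xu et al. name as targets for future work.
- (ii) *The minimax regret.* Theorem 4 gives the order $\Lambda+\sqrt{\Lambda T/\ln T}$ for $H=1$ and $\sqrt{\Lambda T}$ for $H\ge2$.
- (iii) *Optimality for every pattern of changes.* Theorem 5 matches the upper bound for any prescribed change points, area sizes and sensitivities. All lower bounds are proved within the bushfire and OPF model.

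Section 2 states the model. Section 3 gives the algorithm and its guarantee, Section 4 establishes optimality, and Section 5 concludes. The proofs are in the appendix.

## 2. Problem Formulation

We use the model of Xu et al. (2024), indexing each decision by the time at which it is made.

### 2.1. Electricity network

Let $\mathcal G$ be a finite rectangular grid of cells with the king-move distance. Cells at distance one are neighbors. The network has stakeholders $\mathcal S\subset\mathcal G$ and lines $\mathcal E$, and we call both *assets*.

Each asset $a$ has a zone $Z_a\subset\mathcal G$. The zone of a stakeholder consists of the cells within distance $\bar d$ of it, and the zone of a line consists of its interior cells. Put $\varphi_a=1$ if no cell of $Z_a$ burns, and $\varphi_a=0$ otherwise.

A strategy $\pi=(\alpha,\beta)$ specifies outputs $0\le\alpha(i)\le U^{\rm P}(i)$ and antisymmetric flows $|\beta(i,j)|\le U^{\rm F}(i,j)$ that obey the DC flow equations. With loads $L(i)$, its generation and load shedding cost is

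$$
C(\pi,\varphi)=\sum_{i\in\mathcal S}C^{\rm P}(i)\alpha(i)+C^{\rm S}\sum_{i\in\mathcal S}\Big[\varphi_i\big(L(i)-\alpha(i)\big)-\sum_{j:(j,i)\in\mathcal E}\varphi_{(j,i)}\beta(j,i)\Big]_+ . \tag{2}
$$

Changing one indicator $\varphi_a$ changes the cost by at most $w_a$, where

$$
w_i=C^{\rm S}\max\{L(i),U^{\rm P}(i)\},\qquad w_{(i,j)}=C^{\rm S}U^{\rm F}(i,j).
$$

For a line, this holds because the changes at its two ends have opposite signs. Write $W=\sum_a w_a$.

### 2.2. Bushfire spread

The grid is partitioned into areas $\mathcal G_1,\dots,\mathcal G_H$. Area $h$ has unknown deterministic spread and containment probabilities $p^+_{h,t},p^-_{h,t}\in[0,1]$. Let $\mathcal B_t$ be the set of burning cells, and call the other cells *clear*. Let $\mathcal F_t$ be the history $\mathcal B_1,\dots,\mathcal B_t$.

A burning cell has *class* 0. A clear cell with $k\ge1$ burning neighbors has class $k$. These cells are *active*, and every other cell stays clear at the next step. Given $\mathcal F_t$, cells evolve independently, and a class-$k$ cell of area $h$ is clear at time $t+1$ with probability

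$$
\theta_{h,0,t}=p^-_{h,t},\qquad \theta_{h,k,t}=(1-p^+_{h,t})^k\quad(1\le k\le8). \tag{3}
$$

Let $n_{h,k,t}$ be the number of these cells. Throughout, $\epsilon\in[0,1/2]$ is such that all $p^\pm_{h,t}$ lie in $[\epsilon,1-\epsilon]$. Section 3 allows $\epsilon=0$, and the algorithm never uses $\epsilon$.

### 2.3. Operation under bushfire

At time $t$ the operator chooses $\pi_t$ from a nonempty compact feasible set $\Pi_t$, which may depend on $\mathcal B_t$. The cost is determined by $\mathcal B_{t+1}$. Define

$$
F_t(\pi)=\mathbf E[C(\pi,\varphi(\mathcal B_{t+1}))\mid\mathcal F_t],\qquad
R(T)=\mathbf E\sum_{t=1}^T\Big(F_t(\pi_t)-\min_{\pi\in\Pi_t}F_t(\pi)\Big).
$$

## 3. Online Optimization Algorithm

### 3.1. Estimation of transition probabilities

We first bound the cost of planning with estimates. Let $\hat F_t$ be $F_t$ computed with numbers $\hat\theta_{h,k,t}\in[0,1]$ in place of (3).

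**Theorem 1.** *If $\pi_t$ minimizes $\hat F_t$ over $\Pi_t$, then*

$$
F_t(\pi_t)-\min_{\Pi_t}F_t\le\sum_{h=1}^HK_h\sum_{k:\,n_{h,k,t}>0}|\hat\theta_{h,k,t}-\theta_{h,k,t}|,
$$

*where $K_h=2\sum_a w_a\min\{|Z_a\cap\mathcal G_h|,\,1/\epsilon\}$.*

*Remark.* The coefficients $K^\pm$ in (1) contain a factor $2^{\deg(i)}$ for each stakeholder $i$. A term-by-term comparison gives $\sum_hK_h\le2\sum_aw_a|Z_a|\le\min\{K^+,K^-\}$. For $\epsilon>0$ we also have $K_h\le2W/\epsilon$, whatever the line lengths and the grid resolution.

The proof uses the cost only through the bounds $w_a$. Our upper bounds thus extend to nonconvex power flow models with such bounds, provided $\hat F_t$ is minimized exactly. They also hold if assets are treated as independent, as in the linear program of Xu et al.

Now fix $(h,k)$ and drop these indices. If $n_t>0$, let $Y_t$ be the fraction of the $n_t$ cells that are clear at time $t+1$, and put $\sigma_t=n_t^{-1/2}$. If $n_t=0$, there is no observation and we put $\sigma_t=0$. On $\{\sigma_t>0\}$, Hoeffding's lemma gives

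$$
\mathbf E\big[e^{\lambda(Y_t-\theta_t)}\mid\mathcal F_t\big]\le e^{\lambda^2\sigma_t^2/2}\qquad(\lambda\in\mathbb R). \tag{4}
$$

So (4) is a property of the model. The noise level $\sigma_t$ is random and depends on earlier observations.

### 3.2. Online learning algorithm

A *block of level $j\ge0$* is an integer interval $[i2^j,(i+1)2^j)$ with $i\ge1$. These are the geometric covering intervals of Daniely et al. (2015). A *filter at scale $\sigma$* gives each block $B$ of positive level a budget $18\sigma\sqrt{|B|}$. It processes its $s$-th input $y_s$ as follows.

1. Set $z_0(s)=y_s$.
2. For $j=1,\dots,\lfloor\log_2s\rfloor$, let $B$ be the level-$j$ block containing $s$, and let $m_B(s)$ be the mean of the inputs $y_r$ with $r\in B$, $r\le s$. Move from $z_{j-1}(s)$ toward $m_B(s)$, charging the distance to the budget of $B$. Stop on reaching $m_B(s)$ or exhausting the budget, and call the result $z_j(s)$.
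3. Output $z(s)=z_{\lfloor\log_2s\rfloor}(s)$.

A *tracker* keeps one filter at scale $2^l$ for each integer $l$. When $\sigma_t>0$, it passes $Y_t$ to the filter with $2^{l-1}<\sigma_t\le2^l$. Its estimate $\hat\theta_t$ is the latest output of any of its filters before period $t$, or $1/2$ if there is none.

> **Algorithm 1.** Keep one tracker for each pair $(h,k)$. At each time $t$:
>
> 1. Read the estimates $\hat\theta_{h,k,t}$ and choose $\pi_t\in\arg\min_{\Pi_t}\hat F_t$.
> 2. Observe $\mathcal B_{t+1}$ and update every tracker with $n_{h,k,t}>0$.

Besides counting cells and solving one OPF problem, period $t$ takes $O(H\ln(2t))$ operations.

For an interval $I\subset\{1,\dots,T\}$, define

$$
\Psi(I)=\int_0^\infty\sqrt{\#\{t\in I:\sigma_t>u\}}\,du,\qquad
\omega(I)=\max_{t\in I}\theta_t-\min_{t\in I}\theta_t .
$$

The functional $\Psi$ is the Lorentz $\ell^{2,1}$ norm of the noise levels. It is subadditive in $I$ and at most $\sqrt{|I|}\max_{t\in I}\sigma_t$. Let $V=\sum_{t<T}|\theta_{t+1}-\theta_t|$.

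**Theorem 2.** *Let $\theta_t\in[0,1]$ be deterministic and $\sigma_t\ge0$ be $\mathcal F_t$-measurable. Let $Y_t\in[0,1]$ be $\mathcal F_{t+1}$-measurable and satisfy (4) on $\{\sigma_t>0\}$. Then, for every $T$,*

$$
\mathbf E\sum_{t\le T:\,\sigma_t>0}|\hat\theta_t-\theta_t|\ \le\ D:=1+V+c_0\min_{\mathcal I}\sum_{I\in\mathcal I}\big(\mathbf E\Psi(I)+|I|\,\omega(I)\big).
$$

*The minimum is over deterministic partitions of $\{1,\dots,T\}$ into intervals, and one may take $c_0=12000$.*

Write $D_{h,k}$ for this quantity for the pair $(h,k)$. Let $\Lambda_h^\pm$ be the number of maximal intervals on which $p^\pm_{h,t}$ is constant.

**Theorem 3.** *There is an absolute constant $c$ for which the following hold.*

*(a) For every grid, network, initial fire, probability sequence and horizon, Algorithm 1 satisfies*

$$
R(T)\le\sum_{h=1}^HK_h\sum_{k=0}^8D_{h,k}\le c\sum_{h=1}^HK_h\sum_\pm\sqrt{\Lambda_h^\pm T}.
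$$

*(b) Suppose that, whenever $p^\pm_{h,t}$ governs at least one active cell, its MLE satisfies (4) with an $\mathcal F_t$-measurable $\sigma_t^2\in(0,\bar\nu_h^\pm]$. Run one tracker on each sequence of MLEs and substitute the estimates into (3). Then*

$$
R(T)\le c\sum_{h=1}^HK_h\sum_\pm\Big(\Lambda_h^\pm+\sqrt{\Lambda_h^\pm\,\bar\nu_h^\pm\,T}\Big).
$$

*Remark.* Part (b) is the direct comparison with (1). Its hypothesis is the MLE assumption of Xu et al., in the form needed for their use of Hoeffding's inequality.

The additive term $\Lambda_h^\pm$ has no counterpart in (1). In the proof of (1), the estimate compared with $p_{h,t}^\pm$ already uses the transition from $\mathcal B_t$ to $\mathcal B_{t+1}$. With that timing the term would disappear here too. When the decision precedes the transition, as the model requires, Theorem 5 shows that no policy avoids it.

*Remark.* The first bound in (a) has two further consequences.

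- *Growing fires.* Consider a path on which $n_t\ge\gamma t$ whenever $n_t>0$. Cut $\Lambda$ intervals at the powers of two. Each piece contributes at most $\gamma^{-1/2}$, so $\sum_I\Psi(I)\le\gamma^{-1/2}(\Lambda+\log_2T)$. A bound based on the largest variance is still of order at least $\sqrt T$ on such a path.
- *Gradual drift.* For $\Lambda$ nearly equal intervals, $\sum_I|I|\omega(I)\le2TV/\Lambda$. Optimizing $\Lambda$ gives $D=O(\sqrt T+V^{1/3}T^{2/3})$. This is the variation-budget rate of Besbes et al. (2015), attained without knowing $V$.

## 4. Minimax Regret

### 4.1. Homogeneous and heterogeneous regions

An *instance* consists of a grid with $H$ areas, a network, and an initial fire. Define

$$
R_H^*(T,\Lambda)=\sup_{\text{instances with }W=1}\ \inf_{\text{policies}}\ \sup_{p}\ R(T).
$$

The inner supremum is over sequences in $[\epsilon,1-\epsilon]$ with all $\Lambda_h^\pm\le\Lambda$. Policies may be randomized and may know $T$, $\Lambda$ and $\epsilon$.

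**Theorem 4.** *Fix $0<\epsilon\le1/40$. For all $T\ge2$ and $1\le\Lambda\le T$,*

$$
R_1^*(T,\Lambda)=\Theta\Big(\Lambda+\sqrt{\frac{\Lambda T}{\ln T}}\Big),\qquad
R_H^*(T,\Lambda)=\Theta\big(\sqrt{\Lambda T}\big)\quad(H\ge2),
$$

*with constants depending only on $\epsilon$ and $H$. Algorithm 1 attains both upper bounds, and it does so for every $\epsilon\in(0,1/2]$.*

*Remark.* A fire may start from a single cell, so $\bar\nu_h^\pm$ in (1) is in general of constant order. For $H=1$ and $\Lambda\le T/\ln T$, Theorem 4 then improves (1) by a factor $\ln T$. For fixed $\Lambda$, the regret is $o(\sqrt T)$ uniformly over grids, below the heuristic floor of Xu et al. The upper bound covers their first case study, where $H=1$ and $\epsilon=0.1$.

The hardest grid depends on $T$. It has order $\ln T$ cells, just enough to keep the fire alive, in line with the exponential survival time of the contact process (Durrett and Schonmann 1988). With two areas, one can sustain the fire while the other reveals only one observation per period. This explains the difference between the two rates.

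### 4.2. Prescribed change points

**Theorem 5.** *For $h=1,\dots,H$, prescribe a number $K_h>0$, an integer $n_h\ge1$, and a partition $\mathcal I_h$ of $\{1,\dots,T\}$ into intervals. Put*

$$
G=\sum_{h=1}^HK_h\sum_{I\in\mathcal I_h}\Big(1+\sqrt{|I|/n_h}\Big).
$$

*There is an instance with $H$ areas of sizes $n_h$ and coefficients $K_h$, together with a background area whose probabilities are known. For this instance there is a finite family of sequences, constant in area $h$ on the intervals of $\mathcal I_h$, such that:*

*(a) every policy has regret at least $c_1G$ on some member of the family;*

*(b) Algorithm 1, using the known background probabilities, has regret at most $c_2G$ on every member.*

*The constants $c_1,c_2>0$ are absolute.*

*Remark.* The lower bound applies even to a policy that is told the change points. Since $1/n_h$ plays the role of $\bar\nu_h^\pm$, the dependence on the noise level in Theorem 3 is also sharp.

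## 5. Conclusions

We have determined the minimax order of the regret for online power flow planning under bushfires. The logarithm in the earlier bound is unnecessary, and in a homogeneous region it moves to the denominator. One algorithm attains these rates using only the observed fire.

The results concern orders of growth. Our constants are large, particularly in their dependence on $\epsilon$, and we claim no numerical advantage at practical horizons. We also do not claim that $\Psi$ is sharp for every profile of fire sizes. Calibrating the budgets on field data, and allowing suppression decisions that affect the fire, are natural next steps.

## Appendix. Technical Proofs

### A.1. Proof of Theorem 1

Condition on $\mathcal F_t$ and give each active cell an independent uniform variable on $[0,1]$. Declare the cell clear under the true model if its variable is at most the relevant $\theta$, and under the estimated model if it is at most $\hat\theta$.

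Suppose that $Z_a$ contains $m\ge1$ cells of the pair $(h,k)$. The two models disagree on whether all these cells are clear with probability

$$
|\theta^m-\hat\theta^m|\le|\theta-\hat\theta|\sum_{r=0}^{m-1}\theta^r\le|\theta-\hat\theta|\min\{m,1/\epsilon\},
$$

since $\theta\le1-\epsilon$. The two values of $\varphi_a$ can differ only if such a disagreement occurs for some pair. Multiplying by $w_a$ and summing gives

$$
\sup_{\pi\in\Pi_t}|F_t(\pi)-\hat F_t(\pi)|\le\frac12\sum_hK_h\sum_{k:\,n_{h,k,t}>0}|\hat\theta_{h,k,t}-\theta_{h,k,t}|.
$$

A minimizer of $\hat F_t$ has excess cost at most twice this supremum. ∎

### A.2. Proof of Theorem 2

The proof has five steps. The first four concern one filter, at scale $\sigma=2^l$.

Let $t_1<t_2<\cdots$ be the periods assigned to this filter, and let $n$ be the number of them up to $T$. For the analysis, assign all periods after $T$ to it as well, with zero noise. Each $t_s$ is then a bounded stopping time. Put

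$$
\mathcal H_s=\mathcal F_{t_s},\qquad \mu_s=\theta_{t_s},\qquad \xi_s=Y_{t_s}-\mu_s .
$$

Then $\xi_s$ is $\mathcal H_{s+1}$-measurable, and $\mathbf E[e^{\lambda\xi_s}\mid\mathcal H_s]\le e^{\lambda^2\sigma^2/2}$. For a block $B$ of level $j$, write

$$
e_B=\sum_{s\in B}|z_j(s)-\mu_s|,\qquad \mathbf E_B=\mathbf E[\,\cdot\mid\mathcal H_{\min B}].
$$

**Step 1. Decomposing the error.** We claim that every partition $\mathcal P$ of $\{1,\dots,n\}$ into blocks satisfies, on every sample path,

$$
\sum_{s\le n}|z(s)-\mu_s|\le\sum_{B\in\mathcal P}\big(e_B+108\sigma\sqrt{|B|}\big). \tag{5}
$$

By the triangle inequality, the left side is at most $\sum_{B\in\mathcal P}e_B$ plus the budgets of the blocks $B^*$ that strictly contain a member of $\mathcal P$.

If such a $B^*$ lies in $\{1,\dots,n\}$, it is a union of members of $\mathcal P$. Hence

$$
\sqrt{|B^*|}=\sum_{B\in\mathcal P,\,B\subset B^*}\sqrt{|B|}\,\sqrt{|B|/|B^*|}.
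$$

Summing over these $B^*$ gives at most $(1+\sqrt2)\sum_{B\in\mathcal P}\sqrt{|B|}$.

Every other such $B^*$ contains $n$ and has length at most $n$, and there is at most one per level. The square roots of their lengths sum to at most $(2+\sqrt2)\sqrt n\le(2+\sqrt2)\sum_{B\in\mathcal P}\sqrt{|B|}$. Since $18(3+2\sqrt2)<108$, (5) follows.

**Step 2. Bounding the error on a flat block.** Call $B$ *flat* if $\max_B\mu-\min_B\mu\le\sigma/\sqrt{|B|}$. Every sub-block of a flat block is flat. Let $S_r$ be the sum of the first $r$ noise terms in $B$, and put

$$
\eta_B=\frac1{\sigma\sqrt{|B|}}\sum_{r=1}^{|B|}\frac{|S_r|}{r},\qquad M_B=\sum_{s\in B}|m_B(s)-\mu_s| .
$$

On a flat block, $M_B\le\sigma\sqrt{|B|}\,(\eta_B+1)$.

Let $B$ have level $j\ge1$ and halves $B',B''$. The budget rule gives

$$
\sum_{s\in B}|z_j(s)-m_B(s)|=\Big[\sum_{s\in B}|z_{j-1}(s)-m_B(s)|-18\sigma\sqrt{|B|}\Big]_+ .
$$

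Two applications of the triangle inequality yield

$$
e_B\le\max\big\{M_B,\ e_{B'}+e_{B''}+2M_B-18\sigma\sqrt{|B|}\big\}.
$$

Define $X_B=\eta_B+1$ at level 0. At higher levels, define

$$
X_B=\max\Big\{\eta_B+1,\ \frac{X_{B'}+X_{B''}}{\sqrt2}+2\eta_B-16\Big\}.
$$

The variable $X_B$ is defined for every block, flat or not, and depends only on the noise in $B$. Induction on the level gives

$$
e_B\le\sigma\sqrt{|B|}\,X_B\qquad\text{whenever $B$ is flat}. \tag{6}
$$

**Step 3. Bounding $X_B$ uniformly over levels.** We show that

$$
\mathbf E_B\,e^{X_B/4}\le4 . \tag{7}
$$

The variable $\eta_B$ is a combination of the variables $|S_r|/(\sigma\sqrt r)$ with weights $(r|B|)^{-1/2}$. These weights sum to at most 2. Jensen's inequality therefore gives $\mathbf E_Be^{\lambda\eta_B}\le2e^{2\lambda^2}$ for $\lambda\ge0$. In particular,

$$
\mathbf E_Be^{(\eta_B+1)/4}\le2e^{3/8}<3,
$$

which proves (7) at level 0.

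At a higher level, condition at the start of the second half and use the induction hypothesis twice. This gives $\mathbf E_Be^{(X_{B'}+X_{B''})/4}\le16$. Bound the exponential of the maximum by the sum of the two exponentials. Hölder's inequality with exponents $\sqrt2$ and $q=2+\sqrt2$ then gives

$$
\mathbf E_Be^{X_B/4}\le3+e^{-4}\,16^{1/\sqrt2}\big(2e^{q^2/2}\big)^{1/q}\le3+49e^{-4}<4 .
$$

**Step 4. Covering an interval of random length.** Fix $I\in\mathcal I$ and write $\omega=\omega(I)$. Let $s_0$ be the first index with $t_{s_0}\ge\min I$. The inputs from $I$ have indices $J=[s_0,s_0+\ell)$, where $s_0$ and $\ell$ are random. Define

$$
A_r=[s_0+2^r-1,\ s_0+2^{r+1}-1),\qquad r\ge0 .
$$

The set $J\cap A_r$ is nonempty exactly when $\ell\ge2^r$.

Let $\Delta$ be the largest power of two not exceeding $\max\{1,\sigma^2/\omega^2\}$, with $\Delta=\infty$ if $\omega=0$. Blocks in $J$ of length at most $\Delta$ are flat, and $\sigma/\sqrt\Delta\le\sqrt2\,\omega$.

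Partition $J\cap A_r$ into the blocks that are maximal among its blocks of length at most $\Delta$. At each length below $\Delta$, at most two blocks are used. Indeed, any block of that length other than the first or the last has its parent inside $J\cap A_r$. These blocks, over all $I$ and $r$, form the partition $\mathcal P$ to which we apply (5).

For each integer $s$,

$$
\{s_0=s,\ \ell\ge2^r\}=\{s_0=s,\ t_{s+2^r-1}\le\max I\}\in\mathcal H_{s+2^r-1}.
$$

Conditionally on this event, (7) therefore holds for every block in $A_r$. There are at most $2^{r-j}$ such blocks of level $j$. By Jensen's inequality, the conditional mean of their largest $X_B$ is at most

$$
4\ln(4\cdot2^{r-j})\le6+3(r-j).
$$

Similarly, each single $X_B$ has conditional mean at most 6.

For lengths below $\Delta$, bound the two blocks used by the maximum over $A_r$. For length $\Delta$, sum over all such blocks in $A_r$, of which there are at most $2^r/\Delta$. By (6), the conditional expected contribution of $J\cap A_r$ to the right side of (5) is at most

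$$
2\sigma\sum_{j=0}^r2^{j/2}\big(114+3(r-j)\big)+114\cdot2^r\frac{\sigma}{\sqrt\Delta}\le830\,\sigma2^{r/2}+162\,\omega2^r .
$$

Multiply by $\Pr(\ell\ge2^r)$ and sum over $r$. The expected contribution of $I$ is at most

$$
2900\,\sigma\,\mathbf E\sqrt\ell+324\,\omega\,\mathbf E\ell . \tag{8}
$$

**Step 5. Combining the filters.** Let $\ell_l$ be the number of periods of $I$ assigned to scale $2^l$. Then $\sum_l\ell_l\le|I|$. The part of the integral $\Psi(I)$ over $(2^{l-2},2^{l-1}]$ is at least $2^{l-2}\sqrt{\ell_l}$, so $\sum_l2^l\sqrt{\ell_l}\le4\Psi(I)$.

Let $\tilde\theta_t$ be the output produced on receiving $Y_t$. Summing (8) over scales and intervals gives

$$
\mathbf E\sum_{t\le T:\,\sigma_t>0}|\tilde\theta_t-\theta_t|\le c_0\sum_{I\in\mathcal I}\big(\mathbf E\Psi(I)+|I|\omega(I)\big).
$$

If $t'<t$ are consecutive periods with observations, then $\hat\theta_t=\tilde\theta_{t'}$. Hence $|\hat\theta_t-\theta_t|\le|\tilde\theta_{t'}-\theta_{t'}|+|\theta_{t'}-\theta_t|$. The last terms sum to at most $V$, and the first period with an observation costs at most 1. ∎

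### A.3. Proof of Theorem 3

The first inequality in (a) follows from Theorems 1 and 2 and (4). Suppose that a sequence is constant on each of $\Lambda$ intervals and that $\sigma_t\le\bar\sigma$. Then $1+V\le\Lambda$, and the Cauchy–Schwarz inequality gives

$$
D\le\Lambda+c_0\bar\sigma\sqrt{\Lambda T}. \tag{9}
$$

Taking $\bar\sigma=1$ and using $\Lambda\le T$ completes (a).

For (b), the map $p\mapsto(1-p)^k$ is $k$-Lipschitz on $[0,1]$. By Theorem 1, area $h$ contributes at most

$$
K_h\big(36|\hat p^+_{h,t}-p^+_{h,t}|+|\hat p^-_{h,t}-p^-_{h,t}|\big)
$$

in period $t$, where $\hat p^\pm_{h,t}$ are the trackers' estimates. Each term is present only when its parameter governs an active cell. Apply (9) with $\bar\sigma^2=\bar\nu_h^\pm$. ∎

### A.4. Proof of Theorem 4

The upper bound for $H\ge2$ follows from Theorem 3(a) and $K_h\le2W/\epsilon$. Steps 1–3 prove the upper bound for $H=1$, and Steps 4–6 prove both lower bounds.

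**Step 1. Counting periods with a small fire.** Put $m=\ln T/(18\ln(1/\epsilon))$. The classes of the clear active cells sum to at most $8|\mathcal B_t|$. Hence, on $\{0<|\mathcal B_t|\le m\}$,

$$
\Pr(\mathcal B_{t+1}=\emptyset\mid\mathcal F_t)\ge\epsilon^{9|\mathcal B_t|}\ge T^{-1/2}.
$$

The fire goes out at most once. Summing over $t$ therefore gives

$$
\sum_{t\le T}\Pr(0<|\mathcal B_t|\le m)\le\sqrt T. \tag{10}
$$

**Step 2. Populating every class.** Let $k_{\max}$ be the largest number of neighbors of a cell. Classes above $k_{\max}$ are always empty, so fix $k\le k_{\max}$. Every cell of a rectangular grid is within distance one of a cell with $k_{\max}$ neighbors.

Condition on $\mathcal F_{t-2}$ and suppose that $|\mathcal B_{t-2}|>m$. By sorting coordinates modulo 5, choose $J\ge m/25$ burning cells at mutual distance at least 5. Within distance one of each, choose a *center* with $k_{\max}$ neighbors. The closed neighborhoods of the centers are disjoint.

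Each center is active at time $t-2$, so it burns at time $t-1$ with probability at least $\epsilon$, independently of the others. If it burns, its whole closed neighborhood is active at time $t-1$. An active cell takes either state with probability at least $\epsilon^8$. Given $\mathcal F_{t-1}$, each burning center thus has class $k$ at time $t$ with probability at least $\epsilon^{72}$, again independently.

It follows that the class count $n_t$ stochastically dominates $\mathrm{Bin}(J,\epsilon^{73})$. With $\kappa=\epsilon^{73}m/25$, Chernoff's bound gives

$$
\Pr(n_t<\kappa/2\mid\mathcal F_{t-2})\le e^{-\kappa/8}\qquad\text{on }\{|\mathcal B_{t-2}|>m\}. \tag{11}
$$

**Step 3. Bounding the regret for $H=1$.** Let $Q_I$ count the periods in $I$ with $0<n_t<\kappa/2$, and let $Q$ count them over the whole horizon. If $\mathcal B_{t-2}$ is empty, then $n_t=0$. Since $\kappa$ is a positive multiple of $\ln T$, (10) and (11) imply

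$$
\mathbf EQ\le2+\sqrt T+Te^{-\kappa/8}=O_\epsilon(T/\ln T).
$$

Split the integral defining $\Psi(I)$ at $\sqrt{2/\kappa}$ and use $\sigma_t\le1$. This gives $\Psi(I)\le\sqrt{2|I|/\kappa}+\sqrt{Q_I}$. For a partition into at most $\Lambda$ intervals,

$$
\sum_I\mathbf E\Psi(I)\le\sqrt{2\Lambda T/\kappa}+\sqrt{\Lambda\,\mathbf EQ}=O_\epsilon\big(\sqrt{\Lambda T/\ln T}\big).
$$

Now apply Theorem 3(a) with the stationary intervals, $1+V\le\Lambda$ and $K_1\le2W/\epsilon$.

**Step 4. Reducing dispatch to testing.** A *feeder of size $u$* occupies consecutive cells $1,\dots,5$ of a row. It has a generator of capacity $u$ and zero load at cell 1, a consumer of load $u$ at cell 3, and a line of capacity $u$ through cell 2. Take $\bar d=1$. When all three assets work, a strategy generates and transmits $ux$ for some $x\in[0,1]$.

Let $E_t$ be the event that cells 1–4 are clear and cell 5 burns at time $t$. In both constructions below, all assets work on $E_t$, and cell 4 is the only cell of their zones that can ignite. Let $\theta$ be the probability that it stays clear. By (2), the expected cost on $E_t$ is

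$$
u\big[C^{\rm P}x+C^{\rm S}\theta(1-x)\big].
$$

We now use Assouad's method (see Tsybakov 2009). Given a partition $\mathcal I$, set $\theta=C^{\rm P}/C^{\rm S}+v_I\delta_I$ on $I$, where $v_I=\pm1$ and $\delta_I\le1/80$. For $t\in I$, the feeder's excess cost on $E_t$ is $C^{\rm S}u\,\delta_I|x_t-\mathbb I\{v_I=1\}|$. Off $E_t$ it is nonnegative. Suppose that, for some $\rho\le1/4$ and $n\ge1$, and for all choices of the $v_I$ and $\delta_I$:

- (A) $\Pr_v(E_t)\ge\rho$ for all $t\le T$;
- (B) flipping $v_I$ changes only the transitions in $I$, each by a conditional Kullback–Leibler divergence of at most $340\,n\delta_I^2$.

Let $v,v'$ differ only at $I$, with $v_I=1$. Let $\tau_t$ be the total variation distance between the corresponding laws of the history at time $t$, including the policy's randomness. Then

$$
\mathbf E_v[\mathbb I_{E_t}(1-x_t)]+\mathbf E_{v'}[\mathbb I_{E_t}x_t]\ge\rho-\tau_t .
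$$

At $t=\min I$ we have $\tau_t=0$. For every $t\in I$, the chain rule and Pinsker's inequality give $\tau_t\le14\delta_I\sqrt{n|I|}$.

Average over uniformly random signs. If $|I|\le n$, choose $\delta_I=1/80$. The first period of $I$ then contributes at least $C^{\rm S}u\rho/160$. If $|I|>n$, choose $\delta_I=\rho/(28\sqrt{n|I|})$. Then $\tau_t\le\rho/2$, and $I$ contributes at least $C^{\rm S}u|I|\delta_I\rho/4$. Combining the two cases, the average regret of the feeder is at least

$$
\frac{C^{\rm S}u\rho^2}{320}\sum_{I\in\mathcal I}\Big(1+\sqrt{|I|/n}\Big). \tag{12}
$$

**Step 5. Sustaining a fire on a short strip.** Take a single row of $b+4$ cells, where $b=\lceil\ln T\rceil+H+1$. Put a feeder of size 1 on its first five cells, with $C^{\rm S}=1/3$ and $C^{\rm P}/C^{\rm S}=3/80$. Then $W=1$. Initially, exactly the cells $5,\dots,b+4$ burn. Set $p^-=1/20$ everywhere.

For $H=1$, set $1-p_t^+=3/80+v_I\delta_I$ on $I$. For $H\ge2$, let cell 4 form an area of its own with this spread probability. Divide the other cells among the remaining areas, with $p^+=19/20$. All probabilities lie in $[1/40,39/40]$. Every active cell is clear at the next step with probability at most $1/20$.

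We prove survival by the path-counting argument of Dirr et al. (2010). Take independent uniform variables $\zeta(t,x)$ for $t\in\mathbb Z$ and $x\ge1$. If cell $x+4$ is active at time $t-1$, let it be clear at time $t$ exactly when $\zeta(t,x)$ is at most its probability in (3). Call the site $(t,x)$ *closed* if $\zeta(t,x)\le1/20$.

Consider paths in $\mathbb Z\times\mathbb Z_{\ge0}$ that start at height 0. A path may step from $(t,x)$ to $(t,x+1)$ if the latter site is closed. From height $x\ge1$ it may always step to $(t\pm1,x-1)$. Let $f(t)$ be one more than the greatest height reachable at $t$.

Every reachable site is reached by a self-avoiding path. If such a path ends at $(t,y)$ and has $d$ downward steps, its $y+d$ upward steps land on distinct closed sites. There are at most $3^{y+2d}$ candidate paths. Hence, for $x\ge1$,

$$
\Pr(f(t)>x)\le\sum_{y\ge x}\sum_{d\ge0}3^{y+2d}\,20^{-y-d}\le2.14\,(0.15)^x .
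$$

In particular, $f$ is almost surely finite. By maximality, $(t,f(t))$ is not closed. The downward steps imply $|f(t+1)-f(t)|\le1$.

Suppose that $f(t)\le b$ for all $1\le t\le T$. Then cell $f(t)+4$ burns at each such time $t$, by induction. It burns initially, and at each later time it is equal or adjacent to a cell that was burning, and its site is not closed. Therefore

$$
\Pr(5\in\mathcal B_t)\ge1-2.14(0.15)-2.14\,T(0.15)^b\ge0.6\qquad(1\le t\le T).
$$

**Step 6. Completing the lower bounds.** The event $E_1$ holds by construction. If cell 5 burns at time $t-1$, it keeps burning with probability $19/20$. Independently, each of cells 1–4 is clear at time $t$ with probability at least $40^{-2}$. Thus (A) holds with $\rho=40^{-8}/2$.

The Bernoulli divergence satisfies $\mathrm{kl}(x,y)\le(x-y)^2/(y(1-y))$. One ignition attempt therefore has divergence at most $170\delta_I^2$. On the strip, the next state of a clear cell is a function of at most two independent attempts. So (B) holds with $n=b+4\le12\ln T$ when $H=1$, and with $n=1$ when $H\ge2$.

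Choose $\Lambda$ intervals, each of length at least $T/(2\Lambda)$. Then (12) gives both lower bounds. ∎

### A.5. Proof of Theorem 5

**Step 1. Constructing the instance.** Give the background area $p^+=p^-=0$, so that its cells never change state. Area $h$ consists of $n_h$ initially clear cells. Each has exactly one burning background neighbor and no neighbor outside the background.

Take $C^{\rm S}=1$ and $C^{\rm P}=1/2$. For each $h$, build a separate feeder of size $K_h/2$. Its cell 4 belongs to area $h$, and its cell 5 is the burning neighbor of that cell. Place all other cells of the $H$ areas, and all other burning cells, at distance at least 3 from this feeder. Only the consumer's zone meets area $h$, and it does so in one cell. The coefficient in Theorem 1 is therefore exactly $K_h$.

On $I\in\mathcal I_h$, set

$$
p^-_{h,t}=1-p^+_{h,t}=\tfrac12+v_{h,I}\delta_{h,I}.
$$

Whatever their current states, the cells of area $h$ are independently clear at the next step with this probability.

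**Step 2. Proving the lower bound.** For feeder $h$, condition (A) of Section A.4 holds with $\rho=1/4$. The divergence per transition is at most $22n_h\delta_{h,I}^2$, so (B) holds with $n=n_h$. The costs and feasible sets of the feeders separate. Averaging over all signs and summing (12) over $h$ proves (a).

**Step 3. Proving the upper bound.** Only classes 0 and 1 occur in area $h$. For $t\ge2$, each class count $N$ has law $\mathrm{Bin}(n_h,q)$ with $q\ge1/4$. Hence

$$
\mathbf E\sigma_t^4=\mathbf E[N^{-2};N>0]\le6\,\mathbf E\frac1{(N+1)(N+2)}\le\frac6{q^2n_h^2}\le\frac{96}{n_h^2}.
$$

The period $t=1$ adds at most 1 to $\Psi(I)$. By the inequalities of Jensen and Markov,

$$
\mathbf E\Psi(I)\le1+\sqrt{|I|}\int_0^\infty\min\Big\{1,\frac{10}{n_hu^2}\Big\}\,du\le1+7\sqrt{|I|/n_h}.
$$

Also $1+V\le|\mathcal I_h|$, and the known background contributes no error in Theorem 1. Theorem 3(a), applied with the partitions $\mathcal I_h$, proves (b). ∎
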